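\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\lstar}{\mbox{$\mathsf{L}^\star$}\xspace}
\newcommand{\nlstar}{\mbox{$\mathsf{nL}^\star$}\xspace}
\newcommand{\op}{\mathord{\langle\!\langle}}
\newcommand{\cl}{\mathord{\rangle\!\rangle}}
\newcommand{\Alp}{\mathbb{A}}
\newcommand{\row}{\mathit{row}}
\newcommand{\eps}{\varepsilon}
\newcommand{\no}{\mathsf{no}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\down}{\mathsf{down}}
\newcommand{\dead}{\mathsf{dead}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}

\title{On Choosing Counterexamples\\ for Nominal Automata with Binders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm \nlstar of Xiao and Tuosto learns a nominal automaton with $s$ states from at most $s-1$ counterexamples. Its authors propose to speed it up by letting the teacher choose better counterexamples. We determine how far polynomial-time teachers can take this proposal in the worst case, assuming $\NP\not\subseteq\BPP$.

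For every $0<\eps<1$ and every such teacher, there are targets on which \nlstar receives more than $(1-\eps)s$ counterexamples, although a single counterexample of length at most $s^{\eps}$ would suffice. Changing the learner does not remove the obstacle. Every polynomial-time learner and teacher, even if they collude, use counterexamples of total length $\Omega(s)$ on some targets of this kind, and $O(s)$ is always attainable. The nesting depth of our targets grows with $s$, but is at most $s^\eps$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the help that a \emph{teacher} can give to a \emph{learner} of automata. We work with the nominal automata with binders of Kurz, Suzuki and Tuosto~\cite{KST}, which describe computations that acquire and release resources in nested scopes. Xiao and Tuosto~\cite{XT} adapt Angluin's \lstar~\cite{Ang87} to these automata. Their algorithm, \nlstar, receives at most $s-1$ counterexamples on a target with $s$ states, no matter how they are chosen.

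The choice can matter a great deal, and~\cite{XT} closes by proposing to look for strategies that make good choices. The criteria considered there are the size of a counterexample and its number of fresh names. The teacher knows the target, so it is natural to hope for a strategy that comes close, on each target, to the best possible choice. We show that, unless $\NP\subseteq\BPP$, no polynomial-time strategy does so. On some targets where one counterexample is enough, it is almost as slow as the general bound $s-1$ allows.

\paragraph{Counterexamples and learning}
Lower bounds for learning classical automata are given by Balc\'azar, D\'iaz, Gavald\`a and Watanabe~\cite{BDGW}, and more recently by Kruger, Garhewal and Vaandrager~\cite{KGV}. The latter show, among other things, that the algorithm $L^{\#}$ may need $s-1$ equivalence queries. These bounds describe a worst case. They do not compare a feasible teacher with the best teacher for the same target.

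Particular ways of choosing counterexamples have also been analysed, notably least counterexamples~\cite{IJ,BBS} and random ones~\cite{AD}. Other work changes the way in which the learner processes a counterexample~\cite{RS}, also in the nominal setting~\cite{MSSKS}. Membership queries that recognise prefixes, as those of \nlstar do, are studied in~\cite{FRG}. Our second lower bound allows any polynomial-time choice and any polynomial-time processing, with such queries available.

Finding a smallest teaching set in an explicitly given concept class is a set cover problem~\cite{GK}. The closest result for automata that we know is due to T\"urker, Hierons and Jourdan~\cite{THJ}. They consider sets of words that separate all states of a machine, and prove that bounding the number of words is $\mathsf{PSPACE}$-complete and bounding their total length is $\NP$-complete. The columns of a final observation table form such a set. However, those results concern exact minimisation, and they involve neither counterexamples nor a learner who can search by itself.

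We borrow three ideas. Combination locks go back to Moore~\cite{Moore}. Graph colouring is a standard source of inapproximability for automata, used for the minimum consistent automaton by Pitt and Warmuth~\cite{PW} and, with tuples of vertices, by Chalermsook, Laekhanukit and Nanongkai~\cite{CLN}. Finally, Lemma~\ref{lem:cost} is an encoding argument in the style of Gennaro and Trevisan~\cite{GT}.

\paragraph{Main contributions}
Call a target with $s$ states \emph{$\eps$-easy} if one counterexample of length at most $s^\eps$ makes \nlstar finish, however the algorithm resolves its own choices. Fix $0<\eps<1$ and assume $\NP\not\subseteq\BPP$. For randomised algorithms, the following bounds hold with probability at least $1/2$.
\begin{itemize}
\item With any polynomial-time strategy, \nlstar receives more than $(1-\eps)s$ counterexamples on infinitely many $\eps$-easy targets (Theorem~\ref{thm:rounds}). The leading constant is optimal, since every strategy achieves $s-1$.
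\item Any polynomial-time pair of a learner and a strategy uses counterexamples of total length more than $\eps s/20$, counting one delimiter for each, on infinitely many $\eps$-easy targets (Theorem~\ref{thm:cost}). The pair may agree on a code in advance. For fixed $\eps$ this is optimal up to a constant factor (Theorem~\ref{thm:upper}).
\end{itemize}
The proofs rest on two constructions, given in Section~\ref{sec:teach}. The first lets one counterexample dictate the columns of the observation table. The second turns a graph into a family of locks. A colouring with few colours gives a short list of words that opens all of them, whereas small independent sets force the teacher to pay for the locks one by one.

\section{Background}\label{sec:bkg}

We recall the automata, the learning algorithm, and the one hardness result that we use. The empty word is $\lambda$, and $\underline n=\{1,\dots,n\}$. A word \emph{separates} two states of a deterministic finite automaton (DFA) if it is accepted from exactly one of them.

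\subsection{Nominal Automata}

Fix a finite, possibly empty, alphabet $\Sigma$. We use the canonical representation of~\cite{XT}, in which $\op$ allocates a name, $\cl$ deallocates the latest one, and the name bound by the $i$th open binder is the number $i$. Let $\Alp_0=\Sigma$ and $\Alp_n=\Sigma\cup\{\op,\cl\}\cup\underline n$ for $n>0$.

The \emph{level} $\|u\|$ of a word $u$ is its number of $\op$ minus its number of $\cl$. A word is \emph{legal} if no prefix has negative level and each name $i$ occurs only at levels $i$ or higher. Its \emph{depth} is the largest level of a prefix.

A (deterministic) \emph{nominal automaton of depth $n$} has finitely many states, each with a level in $\{0,\dots,n\}$. The initial and final states have level $0$. A state of level $i$ has one transition to level $i$ for each symbol of $\Sigma\cup\underline i$, one $\op$-transition to level $i+1$ if $i<n$, and one $\cl$-transition to level $i-1$ if $i>0$.

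A \emph{target} is the language $L$ of such an automaton. Its \emph{depth} $n$ is the largest depth of its words ($0$ if there are none). The \emph{residual} of $u$ is $\{v\mid uv\in L\}$. The \emph{minimal automaton} of $L$ is obtained from the legal words of depth at most $n$ by identifying those with equal level and equal residual. Its number of states is the \emph{size} $s$ of $L$.

\subsection{The Algorithm \nlstar}

A \emph{membership query} $w$ is answered $1$ if $w\in L$, $P$ if $w\notin L$ is a prefix of a word of $L$, and $0$ otherwise. An \emph{equivalence query} submits a nominal automaton, the \emph{hypothesis}. The answer is ``yes'' if its language is $L$. Otherwise it is a \emph{counterexample}, that is, a word in exactly one of the two languages.

The algorithm keeps a prefix-closed set $S$ of legal words, a suffix-closed set $E$ of \emph{columns}, and a depth bound $d$. Initially $S=E=\{\lambda\}$ and $d=0$. For a legal word $u$ of depth at most $d$, $\row(u)$ consists of the level $\|u\|$ and one entry for each $e\in E$.\footnote{The text of~\cite{XT} introduces $\|u\|$ as the depth, but its tables and automata use the level. We follow the latter.} The entry is $\bot$ if $ue$ is illegal or deeper than $d$, and is the answer to the membership query $ue$ otherwise. Below, $a$ ranges over the symbols that keep the word legal and of depth at most $d$. The following steps are applied for as long as possible.
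\begin{itemize}
\item \emph{Closedness.} If $u\in S$ and $\row(ua)$ is not the row of any word of $S$, add $ua$ to $S$.
\item \emph{Consistency.} If $u,u'\in S$ have equal rows, but $\row(ua)$ and $\row(u'a)$ differ in column $e$, add $ae$ to $E$.
\end{itemize}
When neither applies, the table is \emph{closed and consistent}, and the learner submits a hypothesis. Its states are the rows of words $u\in S$, its initial state is $\row(\lambda)$, and $a$ leads from $\row(u)$ to $\row(ua)$. A state is final if its entry in column $\lambda$ is $1$. As $S$ is prefix-closed, each $u\in S$ leads the hypothesis to $\row(u)$. On receiving a counterexample, the learner adds all its prefixes to $S$, raises $d$ to its depth if necessary, and resumes.

An \emph{implementation} of \nlstar fixes which applicable step is taken. Our results hold for every such choice.

\subsection{Graph Colouring}

Let $\chi(G)$ be the chromatic number of a graph $G$, and let $\alpha(G)$ be the largest size of an independent set. We use the theorem of Feige and Kilian in its gap form.

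\begin{theorem}[\cite{FK}]\label{thm:FK}
Let $0<\delta<1/2$. Unless $\NP\subseteq\BPP$, no randomised polynomial-time algorithm distinguishes, with bounded error, the $N$-vertex graphs with $\chi(G)\le N^\delta$ from those with $\alpha(G)\le N^\delta$.
\end{theorem}

\section{Nominal Teaching}\label{sec:teach}

In this section we define strategies and build the targets on which they will fail.

\subsection{Preliminaries}

\begin{definition}[Strategies]
A \emph{strategy} is a randomised algorithm that is given the minimal automaton of the target, observes the learner, and selects a counterexample to each wrong hypothesis. The dialogue ends with the first ``yes''. Its \emph{cost} is the sum of $|w|+1$ over its counterexamples $w$.

A pair of a randomised learner and a strategy is \emph{efficient} if there is an integer $C$ such that, on every target of size $s\ge2$, the dialogue ends within $s^C$ computation steps of the two parties.
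\end{definition}

For instance, a shortest counterexample, or a shortest one among those of least or greatest depth, can be found by searching a product automaton. These strategies form efficient pairs with the usual implementations of \nlstar.

\begin{definition}[Easy targets]
A target of size $s$ is \emph{$\eps$-easy} if there is a counterexample of length at most $s^\eps$ to the first hypothesis of \nlstar after which, in every implementation, the second hypothesis is correct.
\end{definition}

We need some elementary facts about tables.

\begin{lemma}\label{lem:basic}
Let $L$ have depth $n$, and let $M$ be a nominal automaton of depth $n$ accepting $L$. In every run of \nlstar we have $d\le n$, and the following hold.
\begin{enumerate}
\item[(a)] The row of a word depends only on the state of $M$ that it reaches. Words with different rows keep different rows.
\item[(b)] $|E|-1$ is at most the number of states of $M$ visited by the counterexamples.
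\item[(c)] If the table is closed and consistent, $d=n$, and distinct reachable states of $M$ have distinct rows, then the hypothesis is correct.
\item[(d)] If the hypothesis is correct, then $d=n$ and words with equal rows have equal residuals.
\end{enumerate}
\end{lemma}

\begin{proof}
A counterexample lies in $L$ or has depth at most $d$. So $d\le n$ by induction.

(a) The positions of $\bot$ depend only on the level, and the other entries depend only on the state. Two rows of the same level can thus differ only in answers of the teacher, and these do not change.

(b) Let $\Phi$ be the number of states reached by words of $S$, minus the number of distinct rows of these words. By (a), $\Phi\ge0$, and initially $\Phi=0$. A closedness step adds one state and one row. A consistency step adds one column and decreases $\Phi$. A counterexample increases $\Phi$ by at most the number of states that it visits for the first time.

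(c) If $u'\in S$ has the same row as $u$, then they reach the same state of $M$, so $\row(u'a)=\row(ua)$. By induction, every legal word $u$ of depth at most $n$ leads the hypothesis to $\row(u)$. This state is final exactly when $u\in L$.

(d) Clearly $d\ge n$. Suppose that $u$ leads the hypothesis to $\row(u')$, with $u'\in S$. Then $u$ and $u'$ reach the same state of an automaton for $L$. They have the same level and residual, so $\row(u)=\row(u')$. Hence words with equal rows reach the same state of the hypothesis, and have equal residuals.
\end{proof}

\subsection{From separating words to counterexamples}\label{sec:dictate}

Counterexamples enter the rows of the table, while the columns are chosen by the learner. We now extend an arbitrary DFA so that the teacher can take over this choice. The extension depends on the length of the intended columns, but not on their letters.

Let $A$ be a complete DFA over a nonempty alphabet $B$, with initial state $q_0$, and let $\ell\ge2$. A \emph{marker} is a pair $(l,a)\in\underline\ell\times B$ or the extra symbol $\star$; markers are new letters. The DFA $D$ has the states of $A$ and the new states
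\[
o,\qquad z,\qquad y_0,\dots,y_\ell,\qquad g_{l,a}\ \ (l\in\underline\ell,\ a\in B),\qquad h_\mu\ \ (\mu\text{ a marker}).
\]
Its alphabet $\Gamma$ consists of $B$, the markers, an entry letter $\triangleright$, and a \emph{reset} $\hat q$ for each state $q$ among $z$, $y_0$, the $g_{l,a}$ and the $h_\mu$. The initial state is $o$. The accepting states are $y_0$ and those of $A$. The transitions are as follows.
\begin{itemize}
\item The reset $\hat q$ leads from every state to $q$, and $\triangleright$ leads from $o$ to $q_0$.
\item The states of $A$ keep their transitions on $B$, and go to $y_\ell$ on every marker.
\item For $l\ge1$, the state $y_l$ goes to $y_{l-1}$ on every letter of $B$.
\item The state $g_{l,a}$ goes to $y_{l-1}$ on $a$, and to $y_\ell$ on the markers $(l,a)$ and $\star$.
\item The state $h_\mu$ goes to $y_\ell$ on $\mu$.
\item All other transitions lead to $z$.
\end{itemize}
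Thus the words without resets that are accepted from the new states are
\begin{equation}\label{eq:langs}
z:\ \emptyset,\qquad y_l:\ B^l,\qquad g_{l,a}:\ aB^{l-1}\cup\{(l,a),\star\}B^\ell,\qquad h_\mu:\ \mu B^\ell,
\end{equation}
and, from $o$, only words that begin with $\triangleright$.

Put $n=|\Gamma|=3\ell|B|+|B|+5$ and identify $\Gamma$ with the set of names $\underline n$. Our target is
\[
L(A,\ell)=\{\op^n\,v\,\cl^n\mid v\in\Gamma^*\text{ is accepted by }D\}.
\]
It is accepted by the following nominal automaton $M$. Place $D$ at level $n$, and add states $\up_i,\down_i$ for $0\le i<n$ and $\dead_i$ for $0\le i\le n$, each of level $i$. The initial state is $\up_0$ and the only final state is $\down_0$. The symbol $\op$ leads along $\up_0,\dots,\up_{n-1},o$. The symbol $\cl$ leads from the accepting states of $D$ to $\down_{n-1}$, and then along $\down_{n-1},\dots,\down_0$. All remaining transitions lead to the dead state of the appropriate level. There are at most $4n$ states outside $A$.

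Because of the reset $\hat y_0$, every word that reaches a state of $D$ gets the answer $P$. Moreover, a symbol outside $B$ acts in the same way on all rejecting states of $A$. This gives the following property.
\begin{quote}
$(\dagger)$\quad All rejecting states of $A$ give the same answer on any continuation that is empty or begins with a symbol outside $B$.
\end{quote}

\begin{theorem}\label{thm:dictate}
Suppose that, for some $X\in B^\ell$, any two distinct states of $A$ are separated by a suffix of $X$. Then, on the target $L(A,\ell)$, there is a counterexample of length at most $3n$ to the first hypothesis of \nlstar after which, in every implementation, the second hypothesis is correct.
\end{theorem}

\begin{proof}
Write $X=x_\ell\cdots x_1$ and $X_l=x_l\cdots x_1$, with $X_0=\lambda$.

\emph{The counterexample.} The answer for $\lambda$ is $P$, and the answer for every nonempty word over $\Sigma$ is $0$. So the learner first adds at most one letter of $\Sigma$ to $S$, adds no column, and submits the empty language. Let $\rho$ list the resets of $z$, of the $g_{l,x_l}$ for $l\in\underline\ell$, of all the $h_\mu$, and finally of $y_0$. The teacher returns $w=\op^n\rho\,\cl^n$. This word belongs to the target and has length at most $3n$. We call $o$ and the states just listed \emph{visited}. From now on $d=n$.

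\emph{Tests.} Call $v\in\Gamma^*$ a \emph{test} if $v\,\cl^i\in E$ for some $i\in\underline n$. The set of tests is suffix-closed. A state of $D$ has entry $0$ in the column $v\,\cl^i$ if it rejects $v$. If it accepts $v$, the entry is $P$ for $i<n$ and $1$ for $i=n$. Any other column has the same entry for all states of $D$: this is $P$ if the column is in $\Gamma^*$, and $0$ or $\bot$ otherwise. Hence two states of $D$ have different rows exactly when a test separates them.

\emph{No unwanted test appears.} We claim that, up to the second hypothesis, no test contains a reset and every test in $B^*$ is a suffix of $X$.

A new nonempty test $av$, where $v$ is already a test, comes from a consistency step for two words $u,u'\in S$ with equal rows. The level and the column $\lambda$ tell the states of $D$ from the other states of $M$. Outside $D$, every name leads to the dead state of the same level. So both $u$ and $u'$ reach states of $D$, and $av$ separates these states. A word added by a closedness step differs in its row from all earlier words of $S$, and continues to do so. Since $S$ had only words of level $0$ before $w$ arrived, both $u$ and $u'$ must be prefixes of $w$.

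Thus $av$ separates two visited states. In particular, $a$ is not a reset. If $av\in B^*$, then by~\eqref{eq:langs} the visited state that accepts it is $g_{l,x_l}$ with $l=|av|$, and $a=x_l$. By induction $v=X_{l-1}$, so $av=X_l$. This proves the claim.

\emph{All wanted tests appear.} Each step increases the number of distinct rows of $S$, so a closed and consistent table is reached. The $\cl$-successors of $y_0$ and $z$ differ in column $\lambda$. By consistency, $y_0$ and $z$ have different rows. So there is a test, and hence $\lambda$ is a test.

The state $z$ accepts no test, and it loops on every $a\in\Gamma$ that is not a reset. Comparing a visited state $q$ with $z$, consistency therefore gives the following rule: if, for such an $a$, the $a$-successor of $q$ accepts a test, then $q$ accepts a test. We apply the rule three times.
\begin{itemize}
\item If $X_{l-1}$ is a test and $l\le\ell$, then $y_{l-1}$ accepts it, so $g_{l,x_l}$ accepts a test. By~\eqref{eq:langs} this test has a suffix in $B^l$, which by the claim is $X_l$. So all suffixes of $X$ are tests.
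\item As $y_\ell$ accepts $X$, each $h_\mu$ accepts a test. This test must be $\mu X$.
\item As $q_0$ accepts $\star X$, the state $o$ accepts a test. This test begins with $\triangleright$, so no other state accepts it.
\end{itemize}

\emph{All rows are distinct.} The last item separates $o$ from the rest of $D$. For any other state, consider the set of markers $\mu$ such that it accepts $\mu X$. This set is $\{\mu\}$ for $h_\mu$, is $\{(l,a),\star\}$ for $g_{l,a}$, and is empty for $z$ and the $y_l$. For a state of $A$ it contains all markers, of which there are at least three. It remains to separate the states of $A$ from one another, and $z,y_0,\dots,y_\ell$ from one another. The suffixes of $X$ do both.

Outside $D$, the level and the column $\lambda$ distinguish all states except $\up_i$ and $\down_i$ for $0<i<n$. Both are reached by prefixes of $w$, and their $\cl$-successors $\dead_{i-1}$ and $\down_{i-1}$ have different rows. By consistency their own rows differ. Lemma~\ref{lem:basic}(c) now applies.
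\end{proof}

\subsection{From graphs to locks}\label{sec:locks}

Let $G$ be a graph on $V=\{0,\dots,N-1\}$, with $N\ge2$, and put $\kappa=\lceil\log_2N\rceil$. Fix integers $r,c\ge1$. An \emph{address} is a word in $V^{r+1}$ whose first letter is less than $\kappa$. There are
\[
W=\kappa N^r
\]
addresses. A \emph{secret} $\sigma$ assigns a \emph{combination} $\sigma(\iota)\in V^c$ to each address $\iota$. There are $N^{cW}$ secrets.

The DFA $A_\sigma$ has a \emph{tree state} $t_u$ for each proper prefix $u$ of an address, a \emph{lock state} $p_\gamma$ for each word $\gamma$ that is a suffix of some $\sigma(\iota)$, and a state $\no$. The initial state is $t_\lambda$, and the only accepting state is $p_\lambda$. Number the tree states by distinct positive integers of $m=O(\log N)$ bits. The alphabet is
\[
B=(V\times\{0,\dots,c\})\cup\{\tau_1,\dots,\tau_m\},
\]
and the transitions are as follows.
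\begin{itemize}
\item On $(v,0)$, the state $t_u$ goes to $t_{uv}$ if this state exists, and to $p_{\sigma(uv)}$ if $uv$ is an address. On $\tau_b$ it goes to $p_\lambda$ if bit $b$ of its number is $1$. Its other transitions lead to $\no$.
\item The state $p_{v\gamma}$, with $j=|v\gamma|$, goes to $p_\gamma$ on $(v,j)$. It goes to $\no$ on $(v',j)$ for each neighbour $v'$ of $v$, and on each $\tau_b$. It loops on the other letters.
\item The states $p_\lambda$ and $\no$ loop on all letters.
\end{itemize}
A word $u\in B^*$ \emph{opens} $\gamma$ if these rules lead from $p_\gamma$ to $p_\lambda$ on $u$. This makes sense for every $\gamma$ of length at most $c$, and does not depend on $\sigma$.

\begin{example}
Let $G$ be the path with edges $\{0,1\}$ and $\{1,2\}$, and let $c=1$. The word $(0,1)(2,1)(1,1)$ opens $0$ and $2$, but not $1$. The word $(1,1)(0,1)(2,1)$ opens only $1$. No word opens both ends of an edge.
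\end{example}

\begin{lemma}\label{lem:open}
A word of $B^*$ opens at most $\alpha(G)^c$ combinations. For each combination, some word opens it and no other.
\end{lemma}

\begin{proof}
We show by induction on $j$ that a word $u$ opens at most $\alpha(G)^j$ elements of $V^j$. Suppose that $u$ opens $v\gamma\in V^j$. Then $(v,j)$ occurs in $u$ before any $(v',j)$ with $v'$ adjacent to $v$. The vertices $v$ with this property form an independent set. For each of them, $\gamma$ must be opened by the part of $u$ after the first $(v,j)$, which leaves at most $\alpha(G)^{j-1}$ choices.

For the second statement, $(v_c,c)\cdots(v_1,1)$ opens only the combination $v_c\cdots v_1$.
\end{proof}

A colouring allows us to open many locks at once. Put
\[
k=\lfloor N^{1/c}\rfloor,\qquad f=2k\kappa,\qquad \ell=cN\kappa f^{c-1}+f^c+m.
\]

\begin{lemma}\label{lem:key}
If $\chi(G)\le N^{1/c}$, there is a word $X\in B^\ell$ whose suffixes separate all pairs of distinct states of $A_\sigma$, for every $\sigma$.
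\end{lemma}

\begin{proof}
Take a colouring with $k$ classes, some possibly empty. For each class, each of the $\kappa$ bit positions and each bit value, take the vertices of the class that have this value in this position. We obtain a list of $f$ independent sets, of total size $N\kappa$. For any $v\ne v'$, some set of the list contains $v$ and not $v'$.

Let $[I]_j$ be a word listing the letters $(v,j)$ with $v\in I$. For each of the $f^c$ tuples $(I_c,\dots,I_1)$ from the list, form the block $[I_c]_c\cdots[I_1]_1\tau_1$. Let $X$ consist of all blocks, followed by $\tau_1\cdots\tau_m$. Its length is $\ell$. After any $\tau_b$ the automaton is in $p_\lambda$ or in $\no$. So the acceptance of a nonempty suffix is decided at its first letter $\tau_b$.

The empty suffix separates $p_\lambda$ from all other states. The suffixes beginning with $\tau_1,\dots,\tau_m$ read off the number of a tree state. They separate the tree states from one another and from the other rejecting states.

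It remains to separate $p_\gamma$, where $\gamma=v_j\cdots v_1$ is nonempty, from $\no$ and from each $p_{\gamma'}$ with $\gamma'\neq\gamma$ and $|\gamma'|\ge j$. Choose sets $I_i\ni v_i$ from the list, for $i\in\underline j$. If $\gamma'=v'_j\cdots v'_1$ has length $j$, choose them so that $v'_i\notin I_i$ for some $i$. Some suffix of $X$ begins with $[I_j]_j\cdots[I_1]_1\tau_1$. It is accepted from $p_\gamma$, since each $I_i$ contains $v_i$ and none of its neighbours. It is rejected from $\no$. It is also rejected from $p_{\gamma'}$, since a letter needed to open $\gamma'$ does not occur before $\tau_1$.
\end{proof}

Let $L_\sigma=L(A_\sigma,\ell)$, and let $M_\sigma$ be its automaton from Section~\ref{sec:dictate}. For fixed $r$ and $c$, it can be built from $G$ and $\sigma$ in time polynomial in $N$, without knowing a colouring. Its alphabet does not depend on $\sigma$. By the second part of Lemma~\ref{lem:open}, distinct secrets give distinct targets.

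No transition of $M_\sigma$ leads back to the tree once a run has left it. Hence a run visits at most one state $p_\gamma$ with $|\gamma|=c$. For the same reason, a membership query tries at most one lock.

\begin{lemma}\label{lem:trial}
For each word $w$, either the answer to the membership query $w$ for $L_\sigma$ is independent of $\sigma$, or there are an address $\iota$ and a word $u\in B^*$, both independent of $\sigma$, such that the answer is determined by whether $u$ opens $\sigma(\iota)$.
\end{lemma}

\begin{proof}
The run on $w$ is the same for all secrets until it leaves the tree by completing an address $\iota$. If this never happens, the answer is independent of $\sigma$. Otherwise, let $u$ be the longest word over $B$ that follows. If $u$ opens $\sigma(\iota)$, the run reaches $p_\lambda$. If not, it reaches a rejecting state of $A_\sigma$, which by $(\dagger)$ we may replace by $\no$. The answers obtained from $p_\lambda$ and from $\no$ do not depend on $\sigma$.
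\end{proof}

In the second case we say that the query \emph{tries $u$ at $\iota$}.

\section{The Lower Bounds}\label{sec:lower}

Fix $0<\eps<1$ and put $r=1+\lceil4/\eps\rceil$. Then $r\ge5$, $(r-1)\eps\ge4$ and $r+1\le7/\eps$. The constant $c$ will be chosen separately for the two bounds. Throughout, $N$ is sufficiently large, and asymptotic notation refers to $N\to\infty$, uniformly in $G$ and $\sigma$.

We have $|B|=O(N)$ and $f^c\le(2\kappa)^cN$. So $\ell=O(N^2\kappa^{c+1})$ and $n=O(N^3\kappa^{c+1})$, which gives $3n\le N^4=o(W)$. The number of tree states is at least $N^{r-1}$ and is $O(W/N)$. They are reachable and have distinct residuals. Consequently $M_\sigma$ has only $o(W)$ states other than lock states, and the size $s$ of $L_\sigma$ satisfies
\begin{equation}\label{eq:size}
N^{r-1}\le s\le(c+1)W\le N^{r+1}.
\end{equation}

\begin{lemma}\label{lem:easy}
If $\chi(G)\le N^{1/c}$, then $L_\sigma$ is $\eps$-easy for every $\sigma$.
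\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:key} and Theorem~\ref{thm:dictate}, and note that $3n\le N^4\le s^\eps$ by~\eqref{eq:size}.
\end{proof}

The next two lemmas treat graphs without large independent sets. Neither of them restricts the computational power of the teacher.

\begin{lemma}\label{lem:rounds}
Let $c=r+1$ and $\alpha(G)\le N^{\eps/(4c)}$. For all but a fraction $o(1)$ of the secrets, every complete run of \nlstar on $L_\sigma$ receives more than $(1-\eps)s$ counterexamples and ends with more than $(1-\eps)s$ columns.
\end{lemma}

\begin{proof}
Let $E$ be the final set of columns, and let $\pi(e)$ be the longest prefix of $e$ in $B^*$. The set $\pi(E)$ is suffix-closed because $E$ is.

For each address $\iota$, the states $p_{\sigma(\iota)}$ and $\no$ are reachable and have different residuals. By Lemma~\ref{lem:basic}(d) they differ in some column $e$. Then $\pi(e)$ opens $\sigma(\iota)$. Otherwise it would lead both states to rejecting states of $A_\sigma$, and the two entries would agree by $(\dagger)$.

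We count the secrets for which some run ends with $|E|\le(1-\eps/2)W$. A suffix-closed subset of $B^*$ with $j$ words is described by an ordered rooted tree with $j-1$ edges labelled in $B$. There are at most $(4|B|)^{j-1}$ such trees. Summing over $j$, there are at most $(4|B|)^{(1-\eps/2)W}$ possibilities for $\pi(E)$. By Lemma~\ref{lem:open}, the words of one such set open at most $W\alpha(G)^c\le WN^{\eps/4}$ combinations, and all $W$ values of $\sigma$ must be among these. As $W/N^c=\kappa/N$, the fraction of such secrets is at most
\[
\Bigl((4|B|)^{1-\eps/2}\,\kappa N^{\eps/4-1}\Bigr)^W=\Bigl(O(\kappa N^{-\eps/4})\Bigr)^W=o(1).
\]

For all other secrets, every run ends with $|E|>(1-\eps/2)W$. There are at most $2N^{c-1}=2W/\kappa$ lock states $p_\gamma$ with $|\gamma|<c$. So all but $o(W)$ states of $M_\sigma$ are of the form $p_{\sigma(\iota)}$, and $s\le(1+o(1))W$. Each counterexample visits at most one state of this form. By Lemma~\ref{lem:basic}(b), the number of counterexamples is at least $|E|-o(W)$. Both this number and $|E|$ therefore exceed $(1-\eps)s$.
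\end{proof}

\begin{lemma}\label{lem:cost}
Let $C\ge1$ be an integer, let $c=2C(r+1)+4$, and let $\alpha(G)\le N^{1/c}$. Fix any deterministic learner. For all but a fraction $N^{-W/4}$ of the secrets, it has no complete dialogue on $L_\sigma$ with at most $s^C$ membership queries and cost at most $\eps s/20$.
\end{lemma}

\begin{proof}
Put $K=N^{C(r+1)}$ and $\Lambda=\lfloor\eps(c+1)W/20\rfloor$. By~\eqref{eq:size}, such a dialogue has at most $K$ membership queries and cost at most $\Lambda$. For each secret that admits one, choose a dialogue and record the following data.
\begin{itemize}
\item The list of counterexamples. They are legal words shorter than $\Lambda$, so their names are at most $\Lambda$. With a delimiter and a padding symbol, the list is a string of length $\Lambda$ over at most $|\Sigma|+\Lambda+4\le N^{r+1}$ symbols.
\item For each address $\iota$, the index of the first membership query that tries at $\iota$ a word opening $\sigma(\iota)$, and the rank of $\sigma(\iota)$ among the combinations that this word opens. If there is no such query, we record that fact. By Lemma~\ref{lem:open}, there are at most $1+KN\le N^{c/2}$ possibilities for each address.
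\end{itemize}

The record determines $\sigma$. To see this, we replay the learner, answering its equivalence queries from the list. By Lemma~\ref{lem:trial}, we only have to decide, for a membership query that tries $u$ at $\iota$, whether $u$ opens $\sigma(\iota)$. It does not if no index is recorded for $\iota$, or if the recorded index is still to come. At the recorded index we recover $\sigma(\iota)$ from its rank, and from then on we know it. The first hypothesis submitted after the list is exhausted accepts $L_\sigma$, and this language determines $\sigma$.

There are at most $N^{(r+1)\Lambda+cW/2}$ records and there are $N^{cW}$ secrets. Since $r+1\le7/\eps$ and $c\ge4$,
\[
(r+1)\Lambda-\frac{cW}2\ \le\ \Bigl(\frac{7(c+1)}{20}-\frac c2\Bigr)W\ =\ \frac{7-3c}{20}\,W\ \le\ -\frac W4.\qedhere
\]
\end{proof}

We can now prove the main results. A strategy that did well on all easy targets would tell the graphs of Lemma~\ref{lem:easy} from those of the last two lemmas.

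\begin{theorem}\label{thm:rounds}
Assume $\NP\not\subseteq\BPP$ and let $0<\eps<1$. For every efficient pair whose learner is an implementation of \nlstar, there are $\eps$-easy targets of arbitrarily large size $s$ on which, with probability at least $1/2$, the learner receives more than $(1-\eps)s$ counterexamples and ends with more than $(1-\eps)s$ columns.
\end{theorem}

\begin{proof}
Call a dialogue \emph{cheap} if it has at most $(1-\eps)s$ counterexamples or ends with at most $(1-\eps)s$ columns. If the theorem fails, some efficient pair has a cheap dialogue with probability more than $1/2$ on every sufficiently large $\eps$-easy target.

Put $c=r+1$ and $\delta=\eps/(4c)$. Given $G$, draw $\sigma$ uniformly, build and minimise $M_\sigma$, simulate the pair, and accept if the dialogue is cheap. This takes polynomial time. (Drawing $\sigma$ with boundedly many fair coins changes the probabilities by $o(1)$.)

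If $\chi(G)\le N^\delta$, the target is $\eps$-easy by Lemma~\ref{lem:easy} and large by~\eqref{eq:size}. So we accept with probability at least $1/2-o(1)$. If $\alpha(G)\le N^\delta$, we accept with probability $o(1)$ by Lemma~\ref{lem:rounds}. Repeating the test a constant number of times, and treating small graphs by exhaustive search, contradicts Theorem~\ref{thm:FK}.
\end{proof}

\begin{theorem}\label{thm:cost}
Assume $\NP\not\subseteq\BPP$ and let $0<\eps<1$. For every efficient pair, there are $\eps$-easy targets of arbitrarily large size $s$ on which, with probability at least $1/2$, the dialogue costs more than $\eps s/20$.
\end{theorem}

\begin{proof}
Let the pair take at most $s^C$ steps. Put $c=2C(r+1)+4$ and $\delta=1/c$, and now call a dialogue cheap if it costs at most $\eps s/20$. Suppose that the theorem fails for this pair, and use the test of the previous proof. If $\chi(G)\le N^\delta$, it accepts with probability at least $1/2-o(1)$, as before.

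Let $\alpha(G)\le N^\delta$. The coins of the learner are independent of $\sigma$. Once they are fixed, Lemma~\ref{lem:cost} shows that a cheap dialogue exists for at most a fraction $N^{-W/4}$ of the secrets, whatever the strategy does. So the test accepts with probability $o(1)$, again contradicting Theorem~\ref{thm:FK}.
\end{proof}

Theorem~\ref{thm:cost} has the right order of magnitude. Also, for arbitrary learners it is necessary to measure cost rather than the number of counterexamples. Both facts follow from the familiar possibility of collusion in teaching (see~\cite{GM}).

\begin{theorem}\label{thm:upper}
There is an efficient pair that uses at most two counterexamples, and has cost $O(s)$, on every target of size $s$.
\end{theorem}

\begin{proof}
The learner first submits the empty language. If this is wrong, the strategy returns a word of the target whose depth is the depth $n$ of the target. Joining two shortest paths at a suitable state of level $n$ gives such a word of length less than $2s$. Note that $n<s$.

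The learner now knows $n$. It puts $n'=n+|\Sigma|+4$ and submits an automaton for the words $\op^{n'}v\,\cl^{n'}$ with $v\in\underline{n'}^{\,*}$. All these words are counterexamples, so the strategy can send any $v$.

The strategy computes a prefix-closed set $S$ that reaches each state of the minimal automaton exactly once. Starting from $E=\{\lambda\}$, with $d=n$, it applies consistency steps while possible. There are at most $s-1$ of them. Afterwards, equality of rows respects levels, final states and transitions, so by minimality all $s$ rows are distinct.

Each of $S$ and $E$ is a tree with fewer than $s$ edges labelled in $\Alp_n$. The strategy writes down depth-first traversals of both, using one extra symbol for returning to the parent and one between the trees. This gives a word $v$ of length at most $4s$ over $n'$ symbols. The learner decodes $S$ and $E$, fills in the table by membership queries, and obtains the minimal automaton. The cost is at most $6s+2n'+1=O(s)$.
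\end{proof}

\paragraph{Remark.}
If one does not ask for easy targets, no complexity assumption is needed. For the complete graph, Lemma~\ref{lem:rounds} gives targets of depth at most $s^\eps$ on which \nlstar needs more than $(1-\eps)s$ counterexamples from every teacher, however powerful.

\section{Conclusions}\label{sec:conc}

Well-chosen counterexamples can help \nlstar enormously: a single short one can prescribe a set of columns that separates all states. Unless $\NP\subseteq\BPP$, however, no polynomial-time strategy finds such help reliably. Even on the targets where one counterexample suffices, it cannot improve the bound $s-1$ of~\cite{XT} by a constant factor. With a different polynomial-time learner, a linear amount of counterexample text is still needed.

These are worst-case statements, and they leave room for heuristics on the targets met in practice. Our construction also uses a growing number of names, both to represent vertices and to keep the tree of addresses small. We do not know whether a linear gap persists when the depth and $\Sigma$ are both fixed, or whether $\mathsf{P}\ne\NP$ suffices for deterministic strategies.

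\end{document}
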